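\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ldim}{Ldim}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\FC}{\mathcal{F}}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\GC}{\mathcal{G}}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
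\newcommand{\ba}{{\bm{\alpha}}}
\newcommand{\bb}{{\bm{\beta}}}
\newcommand{\be}{{\bm{e}}}
\newcommand{\bu}{{\bm{u}}}
\newcommand{\bz}{{\bm{z}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf $\ell^1$-norm regularization over a binary dictionary can be kernelized exactly when the dictionary is online learnable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when $\ell^1$-regularization over an infinite dictionary of binary features admits a kernel trick. Tensor kernels of finite order reproduce the problem to any accuracy, uniformly over all training sets, if and only if the dictionary has finite Littlestone dimension. The kernels that we construct are positive definite but need not be convex. This cannot be avoided: for a dictionary of dimension two, every convex tensor kernel fails, including every kernel with an $\ell^q$ feature map. Nevertheless, every stationary point of the kernelized dual problem gives an almost optimal solution of the $\ell^1$ problem.
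\end{abstract}

\section{Introduction}

A kernel method never handles its features. It sees the data through one fixed function of a few inputs, which yields both a finite dimensional dual problem and a formula for the estimator. Whether this is possible outside Hilbert spaces was put in doubt in \cite{SFL11}. Salzo, Suykens and Rosasco \cite{SSR18}, building on \cite{SS20}, showed that it is possible for $\ell^p$-regularization when the conjugate exponent $q$ is an even integer. Their kernels take $q$ arguments and are called tensor kernels. Related kernels for support vector machines are studied in \cite{BPR20}, and storage and subsampling in \cite{HPSP20}.

In \cite{SSR18} the $\ell^p$-norm is a substitute. The regularizer of interest for sparsity is the $\ell^1$-norm, which is regarded there as not kernelizable in general. The $\ell^1$ representer theorem of \cite{SZH13} needs restrictive assumptions. Replacing $\ell^1$ by $\ell^p$, as in \cite{Kol09}, needs $q$ to grow with the logarithm of the number of features. The random feature approximation of \cite{CMM21} handles infinitely many features for $p>1$, but its guarantees break down at $p=1$.

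In this paper we settle the question for dictionaries of binary features. Our main contribution is that $\ell^1$-regularization over such a dictionary can be kernelized, to any accuracy, if and only if the dictionary has finite \emph{Littlestone dimension}. This is the condition that characterizes online learnability \cite{Lit88}. The order of the kernel depends only on this dimension and on the accuracy, and the dual problem and the representation formula of \cite{SSR18} apply unchanged.

The result rests on a question left open in a footnote of \cite{SSR18}: does every symmetric positive definite tensor kernel come from a feature map? That the answer is negative already follows from the classical gap between nonnegative forms and sums of even powers \cite{Rez92}. We show that this gap is what makes $\ell^1$ kernelizable. Positive definite tensor kernels give a margin to every online learnable binary class, whereas kernels with a feature map, and even all convex kernels, fail on a class of dimension two. This may be compared with the known limits of embeddings in Hilbert spaces \cite{BES02} and in Banach spaces \cite{ALMW26}.

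Section~\ref{sec:main} recalls tensor kernels and states the characterization and the dual algorithm. Section~\ref{sec:theory} presents the ingredients of the proof. Section~\ref{sec:limits} shows that convexity must be given up and that the order must grow with the dimension. The proofs are in the appendix.

\paragraph{Notation.}
For a set $Y$, $\MC(Y)$ is the space of finitely supported functions $Y\to\R$, with the norm $\norm{\cdot}_1$. The input space $\XC$ is an arbitrary set, $\MC=\MC(\XC)$, and $\be_x\in\MC$ is the unit mass at $x$. For $g\colon\XC\to\R$ and $\ba\in\MC$ we set $\scal{g}{\ba}=\sum_x g(x)\alpha(x)$. For $s=(x_1,\dots,x_m)\in\XC^m$ we set $\ba^s=\alpha(x_1)\cdots\alpha(x_m)$. Given training inputs $x_1,\dots,x_n$, a vector $\ba\in\R^n$ also stands for $\sum_i\alpha_i\be_{x_i}$.

\section{Motivation and main contribution}
\label{sec:main}

We first recall how tensor kernels solve $\ell^p$ problems. We then explain what a kernel for $\ell^1$ has to achieve, say when one exists, and show how to use it.

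\subsection{Tensor kernel methods}

A \emph{tensor kernel of order $q$} is a symmetric function $K\colon\XC^q\to\R$. For $\ba\in\MC$ we write
\begin{equation}
\label{eq:rep}
K[\ba]=\sum_{s\in\XC^q}K(s)\,\ba^s,
\qquad
g_{\ba}(x)=\sum_{s\in\XC^{q-1}}K(s,x)\,\ba^s .
\end{equation}
Thus $q\scal{g_\ba}{\bb}$ is the derivative of $K[\cdot]$ at $\ba$ in the direction $\bb$, and $\scal{g_\ba}{\ba}=K[\ba]$. As in \cite{SSR18}, $K$ is \emph{positive definite} if $K[\ba]\ge0$ for all $\ba$. We call it \emph{convex} if in addition $K[\cdot]$ is a convex function, and \emph{bounded} if $\norm{K}_\infty=\sup\abs{K}<+\infty$.

For $q$ even, a feature map $\Phi=(\phi_k)_k\colon\XC\to\ell^q$ defines the convex kernel
\begin{equation}
\label{eq:feature}
K(x_1,\dots,x_q)=\sum_k\phi_k(x_1)\cdots\phi_k(x_q),
\qquad K[\ba]=\sum_k\scal{\phi_k}{\ba}^q .
\end{equation}
Let $(x_i,y_i)_{1\le i\le n}$ be a training set, let $\lambda>0$, and let $R(g)=\frac1{2n}\sum_i(y_i-g(x_i))^2$. According to \cite{SSR18}, to minimize $R(\scal{\bm w}{\Phi(\cdot)})+(\lambda/p)\norm{\bm w}_p^p$, where $1/p+1/q=1$, one solves
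\begin{equation}
\label{eq:dual}
\min_{\ba\in\R^n}\ \frac1qK[\ba]+\frac{\lambda n}{2}\norm{\ba}_2^2-\scal{\bm y}{\ba}:=\Lambda(\ba)
\end{equation}
and returns $g_\ba$. Both steps use only $K$.

\subsection{Kernel methods for $\ell^1$-regularization}

A \emph{dictionary} is a nonempty set $\FC\subset\{-1,1\}^{\XC}$, of any cardinality. We set
\[
N(\ba)=\sup_{f\in\FC}\abs{\scal{f}{\ba}},
\qquad
\norm{g}_{\FC}=\inf\big\{C\geq 0\ \big|\ \abs{\scal{g}{\ba}}\le C N(\ba)\text{ for all }\ba\in\MC\big\}.
\]
This is the $\ell^1$-norm with respect to $\FC$: by the bipolar theorem, its unit ball is the pointwise closure of the finite sums $\sum_f w_ff$ with $\sum_f\abs{w_f}\le1$. The lasso over $\FC$ is the problem
\begin{equation}
\label{eq:lasso}
\min_{g}\ R(g)+\lambda\norm{g}_{\FC}:=J(g).
\end{equation}
The dictionary enters only through $N$. So we look for a single kernel, independent of the data, for which $K[\ba]^{1/q}$ is close to $N(\ba)$.

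If $\FC$ is finite, the kernel \eqref{eq:feature} built on $\FC$ achieves this within a factor $\mathrm{card}(\FC)^{1/q}$. If $\FC$ is infinite, the sum diverges. We will replace the cardinality by the following quantity. The \emph{Littlestone dimension} $\Ldim V$ of a set $V\subset\{-1,1\}^\XC$ is the supremum of the depths of the complete binary trees, with internal nodes marked by points of $\XC$, such that the labels $\pm1$ along each root-to-leaf path are those of some $f\in V$. We set $\Ldim\varnothing=-1$. For example, the dimension is at most $d$ for the (signed indicators of) affine subspaces of dimension less than $d$ in any vector space, and for the zero sets of the functions in a $d$-dimensional vector space. It is infinite for thresholds on the real line.

We also need a much weaker requirement than approximating $N$. We say that a kernel $K$ of order $q$ \emph{separates} $\FC$ if there is $c>0$ such that
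\begin{equation}
\label{eq:sep}
K[\ba]\ge c\,\norm{\ba}_1^q\qquad\text{whenever } N(\ba)=\norm{\ba}_1 .
\end{equation}
The condition on $\ba$ means that its signs are those of $f$ or $-f$ for some $f\in\FC$. For an ordinary positive definite kernel, \eqref{eq:sep} says that all samples labeled by a member of $\FC$ have margin at least $\sqrt c$.

Our main result is the following.

\begin{theorem}
\label{thm:main}
For a dictionary $\FC$ the following are equivalent.
\begin{enumerate}[$(i)$]
\item $\Ldim\FC<+\infty$.
\item For every $\eps\in\left]0,1\right[$ there is a bounded positive definite tensor kernel $K$, of even order $q\ge1/\eps$, such that for all $\ba,\bb\in\MC$
\begin{gather}
\label{eq:sandwich}
N(\ba)\le K[\ba]^{1/q}\le N(\ba)+\eps\norm{\ba}_1,\\
\label{eq:gradient}
\abs{\scal{g_\ba}{\bb}}\le\max\big\{K[\ba]^{1/q},\eps\norm{\ba}_1\big\}^{q-1}\big(N(\bb)+\eps\norm{\bb}_1\big).
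\end{gather}
\item Some bounded tensor kernel separates $\FC$.
\end{enumerate}
If $\Ldim\FC\le d$ with $d\ge1$, the order in $(ii)$ depends only on $d$ and $\eps$. For \eqref{eq:sandwich} alone, one can take $q\le(2/\eps)^{Cd}$ with an absolute constant $C$.
\end{theorem}

Inequality \eqref{eq:sandwich} kernelizes the dual norm. Inequality \eqref{eq:gradient} ensures that the estimators $g_\ba$ are close, on the whole of $\XC$, to functions of controlled $\ell^1$-norm.

\begin{remark}
The theorem is a dichotomy. If $\Ldim\FC=+\infty$, no bounded kernel of any order satisfies even $N(\ba)\le C K[\ba]^{1/q}+\eps\norm{\ba}_1$, whatever $C>0$ and $\eps<1$ are, since it would separate $\FC$. Note also that boundedness is not a restriction in $(ii)$, because it follows from \eqref{eq:sandwich} by polarization.
\end{remark}

\subsection{A dual algorithm}

We now insert the kernel of Theorem~\ref{thm:main} in \eqref{eq:dual} and apply gradient descent with backtracking, as proposed in \cite{SSR18}. The gradient is $\nabla\Lambda(\ba)=(g_\ba(x_i)+\lambda n\alpha_i-y_i)_{1\le i\le n}$.

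\begin{algorithm}
\label{algo}
Choose $\ba_0\in\R^n$. For $m\geq 0$ set $\ba_{m+1}=\ba_m-\eta_m\nabla\Lambda(\ba_m)$, where $\eta_m$ is the largest of $1,\frac12,\frac14,\dots$ for which
$\Lambda(\ba_{m+1})\le\Lambda(\ba_m)-(\eta_m/2)\norm{\nabla\Lambda(\ba_m)}_2^2$.
\end{algorithm}

The function $\Lambda$ need not be convex. The next result shows that it has no bad stationary points.

\begin{theorem}
\label{thm:lasso}
Let $K$ be as in Theorem~\ref{thm:main}$(ii)$, let $\lambda\in[\eps,1]$, and consider any training set, of any size, with $\abs{y_i}\le1$. The sequence generated by Algorithm~\ref{algo} is bounded and its cluster points are stationary for $\Lambda$. For every stationary point $\ba$ there is $\tilde g\colon\XC\to\R$ such that
\[
\sup_{x\in\XC}\abs{g_\ba(x)-\tilde g(x)}\le\frac{\eps}{\lambda}
\qquad\text{and}\qquad
J(\tilde g)\le\inf J+\frac{4\eps}{\lambda}.
\]
\end{theorem}

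\paragraph{Prediction.}
The first bound holds at all inputs, not only at the training points. Hence the generalization bounds available for $\ell^1$-balls transfer to $g_\ba$, up to this uniform error.

\paragraph{Cost.}
The Gram tensor has $n^q$ entries, and $q$ does not depend on $n$ or on the size of $\FC$. However, $q$ is large: to obtain \eqref{eq:gradient} our proof uses a tower of exponentials of height $O(d)$. Moreover, $K$ is defined through the Littlestone dimensions of subsets of $\FC$, and we make no claim about the time needed to evaluate it. The results concern the existence of a kernel trick, and we do not propose them as a practical method.

\section{Main elements of the theoretical analysis}
\label{sec:theory}

The construction keeps the shape $\sum_h\scal{h}{\ba}^{2k}$ of \eqref{eq:feature}, and makes the sum converge by weighting each term with the square of a polynomial in $\ba$. The weights come from an induction on the Littlestone dimension.

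Let $\Ldim\FC\le d$. For $h\colon\XC\to\{-1,1\}$ and a finite $A\subset\XC$, set $\FC(h,A)=\{f\in\FC\mid f=h\text{ on }A\}$. A nonempty set of this form with $\mathrm{card}(A)\le L$ is a \emph{cell of length at most $L$}. For a cell $V$ and a point $x$, at most one of the two sets $\{f\in V\mid f(x)=\pm1\}$ has the dimension of $V$, since otherwise $V$ would have a deeper tree. So we can fix a function $h_V\colon\XC\to\{-1,1\}$ such that
\begin{equation}
\label{eq:soa}
(\forall\,x\in\XC)\qquad\Ldim\{f\in V\mid f(x)\ne h_V(x)\}<\Ldim V .
\end{equation}
This is the predictor of Littlestone's standard optimal algorithm \cite{Lit88}. The next lemma says that, modulo cells of lower dimension, two cells are either equal or disjoint. It is a finite counterpart of a familiar property of ranks and generic types in stability theory \cite{She90}; see \cite{CF19} for the link with online learning.

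\begin{lemma}
\label{lem:cells}
Let $V,W$ be cells of dimension $j$ and length at most $L$. Below, $U$ ranges over cells of dimension less than $j$, and indicators are functions on $\FC$.
\begin{enumerate}[$(i)$]
\item If $h_V=h_W$, then $\one_V-\one_W$ is a sum of at most $2L$ terms $\pm\one_U$, of length at most $2L$.
\item If $h_V\ne h_W$, then $\one_V\one_W$ is a sum of at most two terms $\one_U$, of length at most $2L+1$.
\item For every $x$, the function $f\mapsto(f(x)-h_V(x))\one_V(f)$ is zero or equals $\pm2\cdot\one_U$, with $U$ of length at most $L+1$.
\item If $\FC(h_V,A)=\varnothing$ and $\mathrm{card}(A)\le L'$, then $\one_V$ is a sum of at most $L'$ terms $\one_U$, of length at most $L+L'$.
\end{enumerate}
\end{lemma}

A \emph{polynomial map of degree $m$ and size at most $c$} is a map $b\colon\MC\to\MC(Y)$ of the form $b(\ba)=\sum_{s\in\XC^m}\ba^s\,b^s$, where $b^s\in\MC(Y)$ and $\norm{b^s}_1\le c$ for all $s$. Its coordinates are denoted by $b_y(\ba)$. A real valued polynomial map of degree $m$ and finite size equals $K[\cdot]$ for a bounded kernel of order $m$, obtained by symmetrizing the coefficients. Products of such maps, and sums of those of equal degree, are of the same kind.

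Fix a positive integer $\mu_d$ and, for $j=d,\dots,0$, integers
\begin{equation}
\label{eq:param}
\nu_j\ge16\mu_j,\qquad \mu_{j-1}=2\nu_j .
\end{equation}
Let $\HC_j$ be the set of functions $h\colon\XC\to\{-1,1\}$ such that $\FC(h,A)\neq\varnothing$ whenever $\mathrm{card}(A)\le2^{\nu_j}$. A \emph{block of level $j$} is a function
\begin{equation}
\label{eq:block}
P(\ba)=18\sum_{h\in\HC_j}b_h(\ba)^2\scal{h}{\ba}^{2(\nu_j-m)},
\end{equation}
where $b\colon\MC\to\MC(\HC_j)$ has degree $m\le\mu_j$ and size at most $2^{\mu_j}$. It is nonnegative, of degree $2\nu_j$ and size at most $18\cdot4^{\mu_j}$.

\begin{proposition}
\label{prop:blocks}
There is a family $\PC$ of at most $(2\nu_0)^{d+1}$ blocks such that
\[
(\forall\,\ba\in\MC)\qquad N(\ba)\le\max_{P\in\PC}P(\ba)^{1/\deg P}.
\]
\end{proposition}

When $\nu_j$ is much larger than $\mu_j$, the weights can hardly increase the root of \eqref{eq:block}, and the functions in $\HC_j$ behave like members of $\FC$. This gives the matching upper bounds. The kernel of Theorem~\ref{thm:main} is a sum of powers of the blocks.

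The converse is the perceptron argument of Novikoff \cite{Nov62}, with a higher order potential as in \cite{GLS01}. It needs neither convexity nor positive definiteness.

\begin{proposition}
\label{prop:perceptron}
Let $K$ be a bounded kernel satisfying \eqref{eq:sep}. Let $f\in\FC$, let $x_1,\dots,x_T\in\XC$, and set $\ba_t=\sum_{i\le t}f(x_i)\be_{x_i}$. If $f(x_t)g_{\ba_{t-1}}(x_t)\le0$ for all $t\le T$, then $T\le q\norm{K}_\infty/c$. In particular $\Ldim\FC\le q\norm{K}_\infty/c$.
\end{proposition}

Thus the perceptron that predicts with the sign of $g_\ba$, and updates only on mistakes, makes a bounded number of mistakes. By Theorem~\ref{thm:main}, every online learnable binary class is learned in this way with a suitable tensor kernel.

\section{Convexity and order of the kernel}
\label{sec:limits}

We examine two features of Theorem~\ref{thm:main}, each on an explicit dictionary.

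\paragraph{Convexity must be given up.}
Let $\XC$ be the disjoint union of the projective planes over the prime fields $\FF_r$. For a line $\ell$ of one of these planes, let $f_\ell$ be $1$ on $\ell$ and $-1$ elsewhere. The dictionary $\FC_{\mathrm{lines}}$ of all the $f_\ell$ has Littlestone dimension two. Write $\alpha(\ell)=\sum_{x\in\ell}\alpha(x)$ and consider
\begin{equation}
\label{eq:quartic}
K[\ba]=\Big(\sum_x\alpha(x)\Big)^4+\Big(\sum_x\alpha(x)^2\Big)^2+\sum_\ell\Big(\alpha(\ell)^2-\sum_{x\in\ell}\alpha(x)^2\Big)^2 .
\end{equation}
Two distinct points lie on at most one line, so $\norm{K}_\infty\le3$. Also $\alpha(\ell)^2\le2K[\ba]^{1/2}$, whence $N(\ba)\le4K[\ba]^{1/4}$. So this positive definite kernel separates $\FC_{\mathrm{lines}}$.

\begin{theorem}
\label{thm:convex}
No bounded convex tensor kernel, of any order, separates $\FC_{\mathrm{lines}}$.
\end{theorem}

This is a strong negative answer to the question in \cite{SSR18}. The kernel \eqref{eq:quartic} has no feature map, and $K[\cdot]^{1/4}$ is not even dominated by $K'[\cdot]^{1/q}$ for any bounded kernel $K'$ of the form \eqref{eq:feature}, whatever its order $q$ is.

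\paragraph{The order must grow with the dimension.}
For separation, the necessary order can be determined within a factor of two.

\begin{theorem}
\label{thm:order}
Let $d\ge1$. Every dictionary of Littlestone dimension $d$ is separated by a bounded positive definite kernel of order $2d$. Some dictionary of Littlestone dimension $d$ is separated by no bounded kernel of order at most $d$.
\end{theorem}

The second dictionary consists of the graphs of the polynomials of degree less than $d$ over prime fields. In particular, no fixed order suffices in Theorem~\ref{thm:main}.

\section{Conclusions}

For binary features, $\ell^1$-regularization has an arbitrarily accurate kernel trick exactly when the dictionary is online learnable. The kernels needed are in general nonconvex, and so have no feature map, yet the dual gradient method still yields almost optimal solutions. Three questions remain open. The first is the case of real valued dictionaries, where the exact alternative $h_V=h_W$ or $h_V\neq h_W$ of Lemma~\ref{lem:cells} is not available. The second is the best order in Theorem~\ref{thm:main}$(ii)$. The third is to identify dictionaries for which such kernels are both of low order and cheap to evaluate, as \eqref{eq:quartic} is.

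\appendix
\section{Appendix}

Here we prove all the results stated above.

\subsection{Construction of the blocks}

{\em Proof of Lemma~\ref{lem:cells}.}
Let $A$ be an ordered set of at most $L'$ points. Split $V\setminus\FC(h_V,A)$ according to the first point of $A$ at which $f$ differs from $h_V$. By \eqref{eq:soa}, this partitions it into at most $L'$ cells of dimension less than $j$ and length at most $L+L'$. This proves $(iv)$.

The labels that define $W$ agree with $h_W$, since otherwise \eqref{eq:soa} would give $\Ldim W<\Ldim W$. So $W=\FC(h_W,A)$ with $\mathrm{card}(A)\le L$. If $h_V=h_W$, the splitting above therefore applies to $V\setminus W$, and by symmetry to $W\setminus V$. This proves $(i)$.

For $(ii)$, take $x$ with $h_V(x)\ne h_W(x)$ and split $V\cap W$ according to $f(x)$. One part disagrees with $h_V$ at $x$ and the other with $h_W$, so \eqref{eq:soa} applies to both. For $(iii)$, take $U=\{f\in V\mid f(x)\ne h_V(x)\}$.
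\qed

\medskip
{\em Proof of Proposition~\ref{prop:blocks}.}
For $-1\le j\le d$, an \emph{expression of level $j$ and degree $m$} is a function
\[
E(\ba,f)=\sum_V a_V(\ba)\one_V(f),\qquad \ba\in\MC,\ f\in\FC,
\]
where $V$ ranges over the cells of dimension at most $j$ and length at most $2^{\mu_j}$, and $a$ is a polynomial map of degree $m\le\mu_j$ and size at most $2^{\mu_j}$. We abbreviate $t=\scal{f}{\ba}$ and $t_h=\scal{h}{\ba}$. We say that $(\ba,f)$ \emph{escapes} a family of blocks if $t\ne0$ and $\abs{t}>P(\ba)^{1/\deg P}$ for each $P$ in the family. We prove the following claim by induction on $j$.

\smallskip
\emph{For every expression $E$ of level $j$ and degree $m$ there is a family of at most $(2\nu_0)^{j+1}$ blocks such that $\abs{E(\ba,f)}\le\abs{t}^m$ whenever $(\ba,f)$ escapes it.}
\smallskip

The proposition follows by taking the constant $E=2\cdot\one_\FC$, which has level $d$ and degree $0$. The conclusion would read $2\le1$, so no pair escapes.

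For $j=-1$ we have $E=0$, and the empty family works. Let $j\ge0$ and write $\mu=\mu_j$, $\nu=\nu_j$, $k=\nu-m$. Below, $h$ ranges over the members of $\HC_j$ that equal $h_V$ for some cell $V$ of dimension $j$ and length at most $2^\mu$. For each such $h$ fix one such cell $V_h$, and let $b_h$ be the sum of the $a_V$ over all such cells. The map $b$ has degree $m$ and size at most $2^\mu$. Let $P=18\sum_hb_h^2t_h^{2k}$ be the corresponding block. Define
\begin{align*}
E_1&=E-\sum_hb_h\one_{V_h},\\
D_i&=\sum_hb_ht_h^{i-1}(t-t_h)\one_{V_h}\qquad(1\le i\le k),\\
E_2&=\sum_{h\ne h'}b_hb_{h'}t_h^kt_{h'}^k\one_{V_h}\one_{V_{h'}} .
\end{align*}
All of these can be rewritten with cells of dimension less than $j$.
\begin{itemize}
\item In $E_1$, a cell $V$ of dimension $j$ is handled by Lemma~\ref{lem:cells}$(i)$ if $h_V\in\HC_j$, and by Lemma~\ref{lem:cells}$(iv)$ with $L'=2^\nu$ otherwise. The degree is $m$ and the size is at most $2^{\mu+\nu}$.
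\item In $D_i$, write $t-t_h=\sum_x\alpha(x)(f(x)-h(x))$ and use Lemma~\ref{lem:cells}$(iii)$. The degree is $m+i$ and the size is at most $2^{\mu+1}$, because the coefficients of $t_h$ are $\pm1$.
\item In $E_2$, use Lemma~\ref{lem:cells}$(ii)$. The degree is $2\nu$ and the size is at most $2^{2\mu+1}$.
\end{itemize}
All lengths are at most $2^{\nu+1}$. By \eqref{eq:param}, the functions $3E_1$, $3kD_1,\dots,3kD_k$ and $18E_2$ are therefore expressions of level $j-1$. We take the union of their families and add $P$. This gives at most $1+(\nu+2)(2\nu_0)^j\le(2\nu_0)^{j+1}$ blocks.

Suppose that $(\ba,f)$ escapes this family. Then
\[
\abs{E_1}\le\frac{\abs{t}^m}{3},\qquad\abs{D_i}\le\frac{\abs{t}^{m+i}}{3k},\qquad\abs{E_2}\le\frac{\abs{t}^{2\nu}}{18},\qquad P\le\abs{t}^{2\nu}.
\]
The sum $S=\sum_hb_ht_h^k\one_{V_h}$ satisfies $S^2\le P/18+E_2\le\abs{t}^{2\nu}/9$. The identity $t^k=t_h^k+\sum_{i=1}^kt^{k-i}t_h^{i-1}(t-t_h)$ gives
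\[
t^kE=t^kE_1+S+\sum_{i=1}^kt^{k-i}D_i .
\]
Each of the three terms on the right is at most $\abs{t}^{\nu}/3$ in absolute value. Dividing by $\abs{t}^k$, we get $\abs{E}\le\abs{t}^m$.
\qed

\subsection{The characterization}

{\em Proof of Proposition~\ref{prop:perceptron}.}
Expand $K[\ba_{t-1}+f(x_t)\be_{x_t}]$ by the binomial formula. The first order term is $qf(x_t)g_{\ba_{t-1}}(x_t)\le0$. Since $\norm{\ba_{t-1}}_1=t-1$,
\[
K[\ba_t]-K[\ba_{t-1}]\le\norm{K}_\infty\big(t^q-(t-1)^q-q(t-1)^{q-1}\big)\le q\norm{K}_\infty\big(t^{q-1}-(t-1)^{q-1}\big).
\]
So $K[\ba_T]\le q\norm{K}_\infty T^{q-1}$. On the other hand $N(\ba_T)=\norm{\ba_T}_1=T$, so $K[\ba_T]\ge cT^q$. This proves the first statement. For the second, take a tree of depth $T$ as in the definition of $\Ldim\FC$ and descend it. At the node $x_t$ choose a label whose product with $g_{\ba_{t-1}}(x_t)$ is nonpositive, and use this label to define $\ba_t$. The labels of the resulting path are those of some $f\in\FC$, and the first statement applies.
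\qed

\medskip
{\em Proof of Theorem~\ref{thm:main}.}
The first inequality in \eqref{eq:sandwich} gives $(ii)\Rightarrow(iii)$, and Proposition~\ref{prop:perceptron} gives $(iii)\Rightarrow(i)$. It remains to prove $(ii)$ when $\Ldim\FC\le d$, $d\ge1$.

\emph{Parameters.} Let $\delta\in\left]\eps/16,\eps/8\right]$ be a power of $1/2$. Let $\mu_d$ be the least power of two that is at least $C_1d/\delta$, with $C_1$ a large absolute constant. For $j=d,\dots,0$, let $\nu_j$ be the least power of two satisfying
\begin{equation}
\label{eq:nu}
\text{(a)}\quad\nu_j\ge8\mu_j/\delta,
\qquad\qquad
\text{(b)}\quad\nu_j\ge3\mu_jB_j/\delta,\ \text{ where }B_j=5(2/\delta)^{\mu_j},
\end{equation}
and set $\mu_{j-1}=2\nu_j$. Condition (b) will be used only for \eqref{eq:gradient}.

We use the $\eps$-net theorem \cite{HW87}, \cite[Section~10.2]{Mat02}, in the following weak form. There is an absolute constant $C_0$ such that, for $\eta\in\left]0,1/2\right]$ and any family of subsets of a finite probability space with VC dimension at most $d$, some set of at most $C_0d/\eta^2$ points meets every member of probability at least $\eta$.

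Let $h\in\HC_j$ and $\bb\ne0$. The sets $\{x\mid f(x)\ne h(x)\}$, $f\in\FC$, have the VC dimension of $\FC$, which is at most $\Ldim\FC$. Apply the theorem to them, with the probability $\abs{\bb}/\norm{\bb}_1$ and $\eta=\delta/(2\nu_j)$. The net has at most $4C_0\nu_j^4\le2^{\nu_j}$ points if $C_1$ is large. So some $f\in\FC$ agrees with $h$ on the net, and then $\{f\ne h\}$ has probability less than $\eta$. Hence
\begin{equation}
\label{eq:net}
(\forall\,h\in\HC_j)(\forall\,\bb\in\MC)\qquad\abs{\scal{h}{\bb}}\le N(\bb)+\frac{\delta}{\nu_j}\norm{\bb}_1 .
\end{equation}

\emph{The kernel.} Let $\PC$ be given by Proposition~\ref{prop:blocks}. Set $D=2\nu_0$, $q=(d+1)D^2/\delta$, and
\[
K[\ba]=\sum_{P\in\PC}P(\ba)^{q/\deg P}.
\]
All the degrees divide $D$. So this defines a bounded positive definite kernel of even order $q\ge1/\eps$, and $N(\ba)\le K[\ba]^{1/q}$. Since $\mathrm{card}(\PC)\le D^{d+1}\le2^{(d+1)D}$, we have
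\begin{equation}
\label{eq:card}
\mathrm{card}(\PC)^{D/q}\le2^\delta\le1+\delta .
\end{equation}
If (b) is not imposed, then $D=(16/\delta)^{d+1}\mu_d$ and so $q\le(2/\eps)^{Cd}$.

By homogeneity we assume from now on that $\norm{\ba}_1=1$. For a block \eqref{eq:block} we drop the index $j$ and write $k=\nu-m$, $c=2^\mu$, $t_h=\scal{h}{\ba}$. Note that $\sum_hb_h(\ba)^2\le c^2$.

\emph{The upper bound in \eqref{eq:sandwich}.} Let $M=\sup_{h\in\HC_j}\abs{t_h}$. By (a), $(18c^2)^{1/(2\nu)}\le2^{7\mu/(2\nu)}\le1+\delta$. By the weighted arithmetic-geometric mean inequality, \eqref{eq:net} and (a), $M^{k/\nu}\le M+m/\nu\le N(\ba)+\delta$. So $P(\ba)^{1/(2\nu)}\le(1+\delta)(N(\ba)+\delta)$. With \eqref{eq:card} and $N(\ba)\le1$ we obtain
\[
K[\ba]^{1/q}\le(1+\delta)^2(N(\ba)+\delta)\le N(\ba)+4\delta .
\]

\emph{The bound \eqref{eq:gradient}.} Let $\rho=\max\{K[\ba]^{1/q},\delta\}$, and let a prime denote the derivative at $\ba$ in the direction $\bb$. For each block, $P(\ba)\le\rho^{2\nu}$ and
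\[
\frac{\abs{P'}}{2\nu}\le18\sum_hb_h^2\abs{t_h}^{2k-1}\abs{\scal{h}{\bb}}+\frac{18}{\nu}\sum_h\abs{b_hb_h'}\,t_h^{2k}.
\]
For the first sum, H\"older's inequality gives
\[
18\sum_hb_h^2\abs{t_h}^{2k-1}\le P(\ba)^{1-\frac1{2k}}(18c^2)^{\frac1{2k}}\le\rho^{2\nu-1}(5c\rho^{-m})^{1/k}\le\rho^{2\nu-1}B^{1/k}\le(1+\delta)\rho^{2\nu-1},
\]
where the last step uses $B^{1/k}\le1+B/k$ and $k\ge B/\delta$, which follows from (b).

The second sum vanishes if $m=0$. Otherwise we use $\norm{b'}_1\le mc\norm{\bb}_1$. By \eqref{eq:net}, $\abs{t_h}\le\rho(1+1/\nu)$, so $\abs{t_h}^k\le3\rho^k$. The Cauchy--Schwarz inequality and (b) then give
\[
\frac{18}{\nu}\sum_h\abs{b_hb_h'}\,t_h^{2k}\le\frac{1}{\nu}\,\rho^\nu\cdot5mc\norm{\bb}_1\cdot3\rho^k\le\frac{3\mu B}{\nu}\rho^{2\nu-1}\norm{\bb}_1\le\delta\rho^{2\nu-1}\norm{\bb}_1 .
\]
Using \eqref{eq:net} once more, we get $\abs{P'}/\deg P\le\rho^{\deg P-1}\,\Gamma$ for every block, where
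\[
\Gamma=(1+\delta)\big(N(\bb)+\delta\norm{\bb}_1\big)+\delta\norm{\bb}_1 .
\]
The numbers $\xi_P=P(\ba)^{1/\deg P}/\rho$ satisfy $\sum_P\xi_P^q\le1$. So, by H\"older's inequality and \eqref{eq:card},
\[
\abs{\scal{g_\ba}{\bb}}\le\sum_{P\in\PC}P(\ba)^{\frac q{\deg P}-1}\frac{\abs{P'}}{\deg P}\le\rho^{q-1}\Gamma\sum_{P\in\PC}\xi_P^{q-D}\le(1+\delta)\rho^{q-1}\Gamma .
\]
Since $N(\bb)\le\norm{\bb}_1$ and $\delta\le1/8$, we have $(1+\delta)\Gamma\le N(\bb)+5\delta\norm{\bb}_1$. This proves \eqref{eq:gradient}.
\qed

\subsection{Stationary points of the dual problem}

{\em Proof of Theorem~\ref{thm:lasso}.}
Since $K$ is positive definite, $\Lambda$ is a coercive polynomial. The iterates stay in a compact sublevel set. All trial points therefore lie in a fixed ball, on which $\nabla\Lambda$ is Lipschitz continuous. Hence $\inf_m\eta_m>0$ and $\sum_m\norm{\nabla\Lambda(\ba_m)}_2^2<+\infty$, which proves the first statement.

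Let $\ba$ be stationary and set $g=g_\ba$, $\rho=K[\ba]^{1/q}$, $z=\sqrt n\norm{\ba}_2$. Then $y_i-g(x_i)=\lambda n\alpha_i$. Multiplying by $\alpha_i$ and summing gives $\rho^q+\lambda z^2=\scal{\bm y}{\ba}\le z$. Hence
\[
\norm{\ba}_1\le z\le\frac1\lambda,\qquad\rho^q\le\frac1{4\lambda},\qquad R(g)=\frac{\lambda^2z^2}{2}\le\frac12 .
\]
Let $S=\max\{\rho,\eps/\lambda\}^{q-1}$, so that $S\le\max\{\rho^q,1\}\le1/\lambda$. By \eqref{eq:gradient}, the functional $\scal{g}{\cdot}$ is dominated by the sum of the seminorms $SN$ and $\eps S\norm{\cdot}_1$. The Hahn--Banach theorem, applied to the diagonal of $\MC\times\MC$, then gives $\tilde g$ with
\[
\norm{\tilde g}_\FC\le S\qquad\text{and}\qquad\sup_x\abs{g(x)-\tilde g(x)}\le\eps S\le\eps/\lambda\le1 .
\]
Since $R(g)\le1/2$, it follows that $R(\tilde g)\le R(g)+3\eps/(2\lambda)$.

Now let $u$ be any function with $J(u)\le J(0)$. Then $\lambda\norm{u}_\FC\le1/2$. By the convexity of $R$ and $N(\ba)\le\rho$,
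\[
R(g)-R(u)\le\lambda\scal{u-g}{\ba}\le\lambda\big(\norm{u}_\FC\,\rho-\rho^q\big).
\]
Therefore
\[
R(g)+\lambda S-J(u)\le\lambda\norm{u}_\FC(\rho-1)+\lambda(S-\rho^q).
\]
If $\rho\ge1$, then $S\le\rho^q$ and $\rho-1\le\rho^q/q\le\eps/(4\lambda)$. If $\rho<1$, then $S-\rho^q\le\rho^{q-1}(1-\rho)+\eps/\lambda\le1/q+\eps/\lambda$. In both cases the right-hand side is at most $2\eps/\lambda$. Thus $J(\tilde g)\le J(u)+4\eps/\lambda$.
\qed

\subsection{Convex kernels}

We show that a convex kernel which separates the lines must detect tensors of ever higher degree. The step that isolates the lowest nonvanishing moment of a long sum is in the spirit of Deville's work on very smooth Banach spaces \cite{Dev89}.

\medskip
{\em Proof of Theorem~\ref{thm:convex}.}
In the plane over $\FF_r$, let $\bar\be$ be the mean of all the $\be_x$, and let $\bu_\ell$ be the mean of $\be_x-\bar\be$ over $x\in\ell$. The signs of $\bu_\ell$ are those of $f_\ell$, and $\norm{\bu_\ell}_1\ge1$. Suppose that a bounded convex kernel $K$ of order $q$ separates $\FC_{\mathrm{lines}}$, so that $K[\bu_\ell]\ge c>0$ for all $\ell$.

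We treat each plane separately and let $r\to+\infty$. Averaging $K$ over $G=\mathrm{PGL}_3(\FF_r)$ preserves convexity, the bound on $\norm{K}_\infty$, and the inequalities $K[\bu_\ell]\ge c$. So we assume that $K$ is $G$-invariant. By convexity $\rho=K[\cdot]^{1/q}$ is a seminorm, and $\rho\le\norm{K}_\infty^{1/q}\norm{\cdot}_1$.

\emph{Tensors and fields.} We work in the symmetric algebra of the space of functions on the plane, and regard $K$ as a linear functional on the tensors of degree $q$. By polarization, $\abs{K(\bz_1\cdots\bz_q)}\le C_q\prod_i\rho(\bz_i)$ with $C_q=q^q/q!$. For a tensor $\tau$ of degree $k\le q$ define two seminorms:
\begin{align*}
\norm{\tau}&=\sup\big\{\abs{K(\tau\bz_1\cdots\bz_{q-k})}\ \big|\ \rho(\bz_i)\le1\big\},\\
\abs{\tau}_\pi&=\inf\Big\{\sum_a\prod_{i=1}^k\rho(\bz_{a,i})\ \Big|\ \tau=\sum_a\bz_{a,1}\cdots\bz_{a,k}\Big\}.
\end{align*}
Then $\norm{\tau}\le C_q\abs{\tau}_\pi$. When the total degree is at most $q$, we also have $\norm{\tau\tau'}\le\norm{\tau}\abs{\tau'}_\pi$ and $\abs{\tau\tau'}_\pi\le\abs{\tau}_\pi\abs{\tau'}_\pi$. A sequence of tensors indexed by $r$ is \emph{bounded} if $\abs{\tau}_\pi=O(1)$, and \emph{negligible} if $\norm{\tau}\to0$. We write $\tau\simeq\tau'$ if the difference is negligible. A negligible tensor times a bounded one is negligible.

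A \emph{field} is a $G$-equivariant map $v\mapsto\tau_v$, defined either on the points or on the lines. Since $G$ is transitive on both, the seminorms of $\tau_v$ do not depend on $v$. Let $\overline\tau$ be the mean of the field. Let $A\tau$ be the field on the other side whose value at $w$ is the mean of $\tau_v$ over the $v$ incident to $w$. Both operations preserve boundedness and negligibility, and $\overline{A\tau}=\overline\tau$. Two steps of the random walk on the incidence graph return to the start with probability $1/(r+1)$, and otherwise end uniformly elsewhere. Hence
\begin{equation}
\label{eq:mix}
A^2\sigma\simeq\overline\sigma\qquad\text{for every bounded field }\sigma.
\end{equation}

Call $k\in\{1,\dots,q\}$ \emph{active} if, along some subsequence of primes, there are a bounded field $\sigma$ of degree $k$ and random vectors $Z_v$, with equivariant laws and finite moments, such that $\tau=A\sigma$ satisfies:
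\begin{enumerate}[(a)]
\item $\norm{\tau_v}$ is bounded away from zero, and $\overline\tau\simeq0$;
\item $\E\rho(Z_v)^q=O(1)$;
\item for $1\le l\le q$, $\E Z_v^l\simeq c_l\tau_v^{l/k}$ with a constant $c_l>0$ if $k$ divides $l$, and $\E Z_v^l\simeq0$ otherwise.
\end{enumerate}
The integer $1$ is active. Indeed, take $\sigma_x=\be_x-\bar\be$ and $Z_\ell=\tau_\ell=\bu_\ell$, and note that $\norm{\bu_\ell}\ge\rho(\bu_\ell)\ge c^{1/q}$. We show that if $k$ is active, then so is some $k'$ with $2k\le k'\le q$. This is a contradiction.

\emph{The next field.} We have
\[
\norm{\E Z_v^k}\le C_q\E\rho(Z_v)^k\le C_q\big(K(\E Z_v^q)\big)^{k/q}.
\]
By (a) and (c), $K(\E Z_v^q)$ is therefore bounded away from zero. By (c) again, $k$ divides $q$ and $K(\tau_v^{q/k})$ is bounded away from zero for large $r$. This number does not depend on $v$, so $\overline{\tau^{q/k}}$ is not negligible.

Pass to a subsequence along which $\norm{\overline{\tau^j}}$ and $\norm{A(\tau^j)}$ converge for all $1\le j\le q/k$. Let $j$ be least with $\overline{\tau^j}\not\simeq0$. By (a), $j\ge2$. Averaging over incident pairs gives
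\[
\overline{\tau^j}=\overline{\tau^{j-1}\,A\sigma}=\overline{A(\tau^{j-1})\,\sigma},
\]
so $A(\tau^{j-1})\not\simeq0$. Let $i\in\{1,\dots,j-1\}$ be least with $A(\tau^i)\not\simeq0$. By \eqref{eq:mix}, $A\tau\simeq\overline\sigma=\overline\tau\simeq0$, so $i\ge2$. Set $k'=ik$, $\sigma'=\tau^i$ and $\tau'=A\sigma'$. Then $2k\le k'\le q$ and $\sigma'$ is bounded. Moreover $\tau'$ satisfies (a), because $\overline{\tau'}=\overline{\tau^i}$ and $i<j$.

\emph{The next random vectors.} Let $Y_w=Z_v$, where $v$ is chosen uniformly among the elements incident to $w$. By (b), the moments $m_l=\E Y_w^l$, $l\le q$, are bounded. By (c) and the minimality of $i$, we have $m_l\simeq0$ for $1\le l<k'$, and $m_{k'}\simeq c_{k'}\tau'_w$. Choose $\theta=\theta_r\to+\infty$ so slowly that $\theta^q\norm{m_l}\to0$ for all $1\le l<k'$. Let $Z'_w$ be $\theta^{-1/k'}$ times the sum of a Poisson$(\theta)$ number of independent copies of $Y_w$. The moment formula for compound Poisson sums gives
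\[
\E(Z'_w)^l=\sum_{\Pi}\theta^{\,\mathrm{card}(\Pi)-l/k'}\prod_{I\in\Pi}m_{\mathrm{card}(I)},
\]
where $\Pi$ ranges over the partitions of $\{1,\dots,l\}$.

A term with a part smaller than $k'$ is negligible, by the choice of $\theta$. If all parts have at least $k'$ elements and one has more, the exponent of $\theta$ is negative and the term is again negligible. The remaining terms exist exactly when $k'$ divides $l$, and each equals $m_{k'}^{l/k'}\simeq(c_{k'}\tau'_w)^{l/k'}$. This proves (c) for $Z'$. Finally $\E\rho(Z'_w)^q=K(\E(Z'_w)^q)=O(1)$ by (c), which proves (b). So $k'$ is active.
\qed

\subsection{The order needed for separation}

{\em Proof of Theorem~\ref{thm:order}.}
\emph{Upper bound.} Let $\kappa_{d+1}=0$ and $\kappa_j=d\kappa_{j+1}+1$. Let $\GC_j$ be the set of functions $p\colon\XC\to\{-1,1\}$ such that $\Ldim\FC(p,A)\ge j$ whenever $\mathrm{card}(A)\le\kappa_j$. This is a variant of the irreducibility of \cite{GGKM21}. We have $\FC\subset\GC_0$ and $\GC_{d+1}=\varnothing$.

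Fix $j\le d$, $p\in\GC_j$ and $s=(x_1,\dots,x_d)$. Start from $A=\varnothing$. For $i=1,\dots,d$, set $V=\FC(p,A)$ and apply one of the following rules.
\begin{enumerate}
\item If $\Ldim V=j$, leave $A$ unchanged. The $i$-th weight is $p(x_i)$.
\item If $\Ldim V>j$ and $h_V\in\GC_{j+1}$, add $x_i$ to $A$. The weight is $p(x_i)-h_V(x_i)$.
\item If $\Ldim V>j$ and $h_V\notin\GC_{j+1}$, add to $A$ a set $A_V$ with $\mathrm{card}(A_V)\le\kappa_{j+1}$ and $\Ldim\FC(h_V,A_V)\le j$, chosen as a function of $V$ and $j$ only. The weight is $p(x_i)$.
\end{enumerate}
Throughout, $\mathrm{card}(A)\le\kappa_j-1$, so $\Ldim V\ge j$ and some rule applies. Let $c_p(s)$ be the product of the weights, and let $Q_{j,p}(\ba)=\sum_sc_p(s)\ba^s$.

Suppose that $c_p(s)\ne0$. Then each use of rule 2 lowers $\Ldim V$, by \eqref{eq:soa}. Each use of rule 3 also lowers it: by the choice of $A_V$ if $p=h_V$ on $A_V$, and by \eqref{eq:soa} otherwise. So the final cell $V=\FC(p,A)$ has dimension $j$. For every $x$ we still have $\Ldim\FC(p,A\cup\{x\})\ge j$, which forces $p=h_V$. Thus $p$ is determined by $s$ and by the fewer than $\kappa_j$ values of $p$ that the procedure reads. Hence, for each $s$, at most $2^{\kappa_j}$ functions $p$ have $c_p(s)\ne0$. Since $\abs{c_p(s)}\le2^d$, the formula
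\[
K[\ba]=\sum_{j=0}^d\sum_{p\in\GC_j}Q_{j,p}(\ba)^2
\]
defines a bounded positive definite kernel of order $2d$.

Let $\norm{\ba}_1=1$ and $M_j=\sup_{p\in\GC_j}\abs{\scal{p}{\ba}}$, with $M_{d+1}=0$. Let $Q^{(i)}$ be defined as $Q_{j,p}(\ba)$, but with only the first $i$ points and weights, and let $Q^{(0)}=1$. The rule used at step $i$ depends only on $x_1,\dots,x_{i-1}$. Summing over $x_i$ therefore produces the factor $\scal{p}{\ba}$, or $\scal{p}{\ba}-\scal{h_V}{\ba}$ under rule 2. So $\abs{Q^{(i)}-\scal{p}{\ba}Q^{(i-1)}}\le2^{i-1}M_{j+1}$, and hence $\abs{Q_{j,p}(\ba)-\scal{p}{\ba}^d}\le2^dM_{j+1}$. It follows that
\[
M_j^d\le K[\ba]^{1/2}+2^dM_{j+1}\qquad(0\le j\le d).
\]
By downward induction on $j$, $M_0$ is bounded by a function of $K[\ba]$ that tends to zero with $K[\ba]$. If $N(\ba)=1$ then $M_0=1$, so $K[\ba]$ is at least a positive constant depending only on $d$.

\emph{Lower bound.} Let $\XC$ be the disjoint union of the sets $\FF_r^2$, for primes $r>d$. For a polynomial $\psi$ of degree less than $d$ over one of these fields, let $f_\psi$ be $1$ on the graph of $\psi$ and $-1$ elsewhere. Any $d$ points of the graph determine $\psi$. So a learner that predicts $-1$ at new points until it has seen $d$ positive ones errs at most $d$ times, which gives $\Ldim\le d$. Any $d$ points of $\FF_r^2$ with distinct abscissae are shattered, so $\Ldim=d$.

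Set $\bz_{a,b}=(\be_{(a,b)}-\be_{(a,b+1)})/2$ and $\ba_\psi=r^{-1}\sum_{a\in\FF_r}\bz_{a,\psi(a)}$. Then $N(\ba_\psi)=\norm{\ba_\psi}_1=1$. Let $K$ be a bounded kernel of order $q\le d$, and let $\psi$ be uniformly random. Expand $K[\ba_\psi]$ as a mean over $(a_1,\dots,a_q)\in\FF_r^q$. If the $a_i$ are distinct, the values $\psi(a_i)$ are independent and uniform. The corresponding term then has mean zero, because $\sum_b\bz_{a,b}=0$. The other tuples form a fraction at most $q^2/r$. So $\E K[\ba_\psi]\le q^2\norm{K}_\infty/r$, which tends to zero. Hence $K$ does not separate the dictionary.
\qed

\end{document}
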